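# Accelerated Gradient Norm Minimization with Linesearch for Convex, Uniformly Pseudoconvex, and Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter-free method with at most one linesearch per iteration is constructed for functions with an $L$-Lipschitz gradient such that $\gamma(f(x)-f(z))\le\langle\nabla f(x),x-z\rangle$ whenever $f(x)-f(z)>\delta$. After $N\gtrsim\gamma^{-2}\ln(2/\gamma)$ iterations, the least squared gradient norm is $O\big(L^2R^2/(\gamma N)^4+L\delta/N\big)$, where $R$ is the initial distance to a $\delta$-minimizer. This bound contains the optimal convex and nonconvex rates, and it replaces $N^{-3}$ by $N^{-4}$ for the nonconvex functions with $\delta=0$. For $N\gtrsim\gamma^{-8}$ and dimension at least $2N$, it is optimal among deterministic methods up to an absolute constant.

In 2019, Guminov, Nesterov, Dvurechensky, and Gasnikov [1] gave an accelerated method with linesearch, ALSM, which needs no parameters and treats convex and nonconvex problems at once. By their Theorem 1, the least squared gradient norm in $N$ iterations is at most $2L(f(x^0)-f_*)/N$. In the convex case it is at most $32L^2R^2/N^3$, and the error in the function is at most $2LR^2/N^2$.

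For convex functions, the optimal order $N^{-4}$ of the squared gradient norm is now known [2, Remark 1; 3]. It is attained without knowledge of the parameters [4], and there are non-Euclidean and Hölder versions [5]. These results rest on regularization [6, 7] or on inequalities specific to convex functions. Acceleration of the function values survives under weaker assumptions, such as weak quasiconvexity (quasar-convexity) [2, 8, 9] and tilted convexity [10]. For the gradient, however, the best bound known to us in those classes is still of order $N^{-3}$ [2, 11]; Jin [11] points out that regularization is not available there. We obtain the order $N^{-4}$ in a nonconvex class that contains the tilted-convex functions. The same estimate covers all smooth functions bounded below, so the two gradient bounds of [1] become the extreme cases of one stronger inequality.

We study the problem
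$$f(x)\to\min_{x\in\mathbb R^n},$$
where $f_*=\inf f>-\infty$ and $\nabla f$ is $L$-Lipschitz in the Euclidean norm. Let $x^0$ be the starting point, $\Delta=f(x^0)-f_*$, and $G=\|\nabla f(x^0)\|>0$. The closed ball with center $c$ and radius $r$ is denoted by $\mathbb B(c,r)$.

For $\gamma\in(0,1]$ and $\delta\ge0$, we call $f$ *$(\gamma,\delta)$-pseudoconvex* if
$$\gamma\big(f(x)-f(z)\big)\le\langle\nabla f(x),x-z\rangle\quad\text{whenever}\quad f(z)+\delta<f(x)\le f(x^0).\tag{1}$$
Let $R$ be any number for which there is a point $\bar x$ with
$$f(\bar x)\le f_*+\delta,\qquad\|\bar x-x^0\|\le R.\tag{2}$$

For $\delta=0$, condition (1) is a uniform version of pseudoconvexity. It is stronger than weak quasiconvexity, which requires the inequality only for a minimizer $z$. Some examples follow.

- Convex functions satisfy (1) with $(\gamma,\delta)=(1,0)$. Tilted-convex functions satisfy it with $(\gamma_{\rm n},0)$, in the notation of [10].
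- If $f=\varphi(h)$ with $h$ differentiable and convex and $0<a\le\varphi'\le b$, then (1) holds with $(a/b,0)$. The same is true if, near the set $\{f\le f(x^0)\}$, $f$ is the ratio of a differentiable convex function to an affine function with values in $[a,b]$.
- If the tangent planes of $f$ exceed $f$ by at most $\eta$, then (1) holds with $(1/2,2\eta)$.
- Every $f$ satisfies (1) and (2) with $(\gamma,\delta)=(1,\Delta)$ and $R=0$.

The method maintains a tolerance $\varepsilon$ and an estimate $M$ of $L$. One call of the following procedure is counted as one *iteration*.

**Algorithm 1:** Step$(y,\tau)$

1. Compute $g=\nabla f(y)$. If $\|g\|\le\varepsilon$, raise the interrupt *small gradient*.
2. Set $t=\min\{\|g\|/M,\tau\}$ and $y_+=y-tg/\|g\|$.
3. If $f(y_+)>f(y)-t\|g\|/2$, raise the interrupt *no descent*. Otherwise return $y_+$.

The second interrupt cannot occur when $M\ge L$.

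The next procedure combines the segment search of [1] and the coupling of two sequences [12] with normalized gradient steps [13]. Here $Q\ni c$ is a closed convex set and $\pi_Q$ is the projection onto it.

**Algorithm 2:** Run$(c,\rho,T,Q,\tau)$

1. Set $x_0=v_0=c$ and $\eta=\rho/\sqrt T$.
2. For $k=0,\dots,T-1$:
   - find $y_k\in[x_k,v_k]$ with $f(y_k)\le f(x_k)$ and $\langle g_k,v_k-y_k\rangle\ge-\varepsilon\eta$, where $g_k=\nabla f(y_k)$;
   - set $x_{k+1}=\text{Step}(y_k,\tau)$ and $v_{k+1}=\pi_Q(v_k-\eta g_k/\|g_k\|)$.
3. Return $x_T$.

A minimizer of $f$ on $[x_k,v_k]$ is always an admissible $y_k$.

A round of the method first looks for a ball in which $f$ cannot decrease much. It then halves this ball repeatedly, nearly preserving the ratio of the possible decrease to the radius. The geometric schedule is modeled on accumulative regularization [4, 7], but $f$ is never modified, so (1) remains available. The decrease over a ball is an analogue of the normalized Wolfe gap discussed in [4]. Tests on the distance traveled were used to tune step sizes in [14].

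**Algorithm 3:** Round$(B)$, where $B$ is a power of two

1. Set $r=r_{\min}=2B\varepsilon/M$.
2. For $T=1,2,4,\dots,B$, make the *trial* $x=\text{Run}(x^0,r,T,\mathbb R^n,\infty)$. If $\|x-x^0\|\le2r$, *accept* it and set $(c_0,r_0)=(x,r)$. Otherwise set $r\leftarrow4r$.
3. Starting from the trial output with the least value of $f$, make $B$ steps $x\leftarrow\text{Step}(x,\varepsilon/M)$.
4. If no trial was accepted, end the round. Otherwise set $J=\log_2(r_0/r_{\min})$ and $D_0=\varepsilon r_0/16$.
5. For $j=0,\dots,J-1$, set
$$\theta_j=\frac{2^{-j/6}}{20},\quad T_j=\lceil2^{-j/3}B\rceil,\quad r_{j+1}=\frac{1-\theta_j}2r_j,\quad D_{j+1}=\frac{1+\theta_j}2D_j,$$
$$x=\text{Run}\Big(c_j,\ r_{j+1},\ T_j,\ \mathbb B(c_j,r_{j+1}),\ \frac{\theta_jr_j}{2T_j}\Big).$$
Put $c_{j+1}=x$ if $f(x)\le f(c_j)-D_j/2$, and $c_{j+1}=c_j$ otherwise.
6. Starting from $c_J$, make $B$ steps $x\leftarrow\text{Step}(x,\varepsilon/M)$.

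An interrupt ends the round immediately. Since $J\le2\log_2B$ and $\sum_j2^{-j/3}<5$, a round has at most $11B$ iterations.

**Algorithm 4:** Main method. **Input:** $x^0$

1. Set $\varepsilon=G/2$, $B=1$, and $M=M_0$, where
$$M_0=\frac{G^2}{2\big(f(x^0)-\inf_{h\ge0}f(x^0-h\nabla f(x^0))\big)}.$$
2. Repeat Round$(B)$. After each round:
   - if it ended with *small gradient*, set $\varepsilon\leftarrow\varepsilon/2$ and $B\leftarrow1$;
   - if it ended with *no descent*, set $M\leftarrow2M$ and $B\leftarrow1$;
   - if it was not interrupted, set $B\leftarrow2B$.

Note that $G^2/(2\Delta)\le M_0\le L$. Let $y^0=x^0,y^1,y^2,\dots$ be the points passed to Step during the whole process. We now state the results.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for Algorithm 4, simultaneously for all $(\gamma,\delta,R)$ satisfying (1) and (2). For every $\bar\varepsilon>0$, a point with $\|\nabla f(y^k)\|\le\bar\varepsilon$ is found within*
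$$C\left(\frac1\gamma\sqrt{\frac{LR}{\bar\varepsilon}}+\frac{L\delta}{\bar\varepsilon^2}+\frac1{\gamma^2}\ln\frac2\gamma\right)\tag{3}$$
*iterations. Moreover, for every $N\ge C\gamma^{-2}\ln(2/\gamma)$,*
$$\min_{k<N}\|\nabla f(y^k)\|^2\le C\left(\frac{L^2R^2}{\gamma^4N^4}+\frac{L\delta}N\right).\tag{4}$$

Taking $\delta=\Delta$ in (4) gives $O(L\Delta/N)$ for every $f$, and taking $\delta=0$, $\gamma=1$ gives $O(L^2R^2/N^4)$ for convex $f$. These two orders are known. The new cases are $\gamma<1$ and $0<\delta<\Delta$. For $\delta=0$, (4) improves the previous bound $O(L^2R^2/(\gamma^2N^3))$, obtained by following an accelerated method with gradient descent [8, 11], by a factor of order $\gamma^2N$.

The constant $C$ is large, and we have not tried to reduce it. If the iterations of Algorithm 4 are alternated with those of an independent run of ALSM, the combined method keeps all three bounds of [1, Theorem 1], including the one for function values. It also satisfies (4). In each bound, $N$ is replaced by $\lfloor N/2\rfloor$.

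Call a method a *span method* if $y^k\in x^0+\operatorname{span}\{\nabla f(y^0),\dots,\nabla f(y^{k-1})\}$. The point may be chosen by any rule, including exact minimization over this whole set. ALSM and Algorithm 4 with exact linesearch are span methods.

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $L,R>0$, $\delta\ge0$, $\gamma\in(0,1]$, $N\ge C_1\gamma^{-8}$, and $n\ge2N$. For every span method, and for every deterministic method that queries $(f,\nabla f)$ at points $y^0,y^1,\dots$, there is a function on $\mathbb R^n$, bounded below and with an $L$-Lipschitz gradient, that satisfies (1), (2), and*
$$\min_{k<N}\|\nabla f(y^k)\|^2\ge c_1\left(\frac{L^2R^2}{\gamma^4N^4}+\frac{L\delta}N\right).$$

Thus, in this range of $N$, (4) has the correct dependence on all five parameters. We do not claim that its dependence on $\gamma$ is sharp for smaller $N$.

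The proof of Theorem 1 uses two lemmas.

**Lemma 1.** *Suppose that (1) holds, $f(c)\le f(x^0)$, and* Run$(c,\rho,T,Q,\tau)$ *returns $x$ without interruption. Let $z\in Q$ satisfy $e:=f(x)-f(z)>\delta$. Put $d=f(c)-f(x)$, and let $\Lambda\ge3\rho/2+\|c-z\|^2/(2\rho)$. If $\tau=\infty$, then*
$$e\le\frac{2M\Lambda^2}{\gamma^2T^2},\qquad\|x-z\|^2\le\|c-z\|^2+3\rho^2+\frac{2d}M.\tag{5}$$
*If $\tau<\infty$, then*
$$e\le\max\left\{\frac{4\Lambda\sqrt{Md}}{\gamma T},\ \frac{8\Lambda d}{\gamma\tau T^{3/2}}\right\}.\tag{6}$$

**Proof.** We have $f(x_k)\ge f(y_k)>f(x_{k+1})$. Hence $e_k:=f(y_k)-f(z)\ge e>\delta$, and (1) applies to each pair $(y_k,z)$. Put $w_k=e_k/\|g_k\|$. Since $\|g_k\|>\varepsilon$, the choice of $y_k$ gives
$$\frac{\langle g_k,v_k-z\rangle}{\|g_k\|}\ge\gamma w_k-\eta.$$
The projection is nonexpansive, so
$$\|v_{k+1}-z\|^2\le\|v_k-z\|^2+3\eta^2-2\eta\gamma w_k.$$
Summation yields
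$$\sum_{k<T}w_k\le\frac{\Lambda\sqrt T}\gamma,\qquad\|v_k-z\|^2\le\|c-z\|^2+3\rho^2.\tag{7}$$

Let $\tau=\infty$ and put $e_T=e$. Then $e_k-e_{k+1}\ge\|g_k\|^2/(2M)$, whence $1/e_{k+1}-1/e_k\ge1/(2Mw_k^2)$. By Jensen's inequality and (7),
$$\frac1e\ge\frac1{2M}\sum_{k<T}w_k^{-2}\ge\frac{T^3}{2M(\sum_kw_k)^2}\ge\frac{\gamma^2T^2}{2M\Lambda^2}.$$
Next, $\langle g_k,y_k-z\rangle\ge0$ implies
$$\|x_{k+1}-z\|^2\le\|y_k-z\|^2+\frac{\|g_k\|^2}{M^2}\le\max\{\|x_k-z\|^2,\|v_k-z\|^2\}+\frac2M\big(f(x_k)-f(x_{k+1})\big).$$
Induction and (7) complete the proof of (5).

Let $\tau<\infty$. By (7), at least $T/2$ indices satisfy $w_k\le2\Lambda/(\gamma\sqrt T)$. For these indices, $\|g_k\|\ge\Gamma:=\gamma e\sqrt T/(2\Lambda)$. Each such step decreases $f$ by at least $\min\{\Gamma^2/(2M),\tau\Gamma/2\}$. Therefore $d\ge\frac T4\min\{\Gamma^2/M,\tau\Gamma\}$, which is (6). ∎

**Lemma 2.** *Suppose that (1) and (2) hold. Put $K=3\cdot10^7$ and $\hat R=R+\sqrt{\Delta/M}$. Then* Round$(B)$ *is interrupted whenever*
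$$B\ge B_*:=\frac{8K}{\gamma^2}+\frac1\gamma\sqrt{\frac{128KM\hat R}\varepsilon}+\frac{4M\delta}{\varepsilon^2}.$$

**Proof.** Assume that there is no interrupt. Each step in lines 3 and 6 then has length $\varepsilon/M$ and decreases $f$ by more than $\varepsilon^2/(2M)$. Thus $B$ such steps decrease $f$ by more than
$$\frac{B\varepsilon^2}{2M}=\frac{\varepsilon r_{\min}}4\ge2\delta.\tag{8}$$
In view of line 3, every trial output satisfies $f(x)>f_*+2\delta\ge f(\bar x)+\delta$.

*The trials.* Apply the second inequality in (5) with $z=\bar x$. It gives $\|x-x^0\|\le\sqrt3\,r+2\hat R$. A trial can therefore be rejected only if $r<8\hat R$, and all trial radii are at most $r_{\max}=\max\{r_{\min},32\hat R\}$.

Assign the number $q=T^2/r$ to each trial, and put $q_*=KM/(\gamma^2\varepsilon)$. The number $q$ is unchanged after a rejection and is multiplied by four after an acceptance. In the first trial, $q=M/(2B\varepsilon)<q_*$. In the last trial, $q\ge B^2/r_{\max}\ge4q_*$, because $B\ge B_*$. Hence some trial is accepted, and the last accepted trial has $q\ge q_*$. Its length $T$ satisfies
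$$B^2\ge T^2\ge\frac{KMr_0}{\gamma^2\varepsilon}.\tag{9}$$
In particular,
$$2^J=\frac{Mr_0}{2B\varepsilon}\le\frac{\gamma^2B}{2K}.\tag{10}$$

*The shrinking balls.* Since $\sum_j\theta_j<1/2$, we have
$$2^{-j-1}r_0\le r_j\le2^{-j}r_0,\qquad2^{-j}D_0\le D_j\le2^{1-j}D_0.\tag{11}$$
We prove by induction on $j\le J$ that
$$f(z)\ge f(c_j)-D_j-\delta\quad\text{for all }z\in\mathbb B(c_j,r_j).\tag{12}$$

If $z\in\mathbb B(c_0,r_0)$, then $\|z-x^0\|\le3r_0$, so Lemma 1 applies to the last accepted trial with $\Lambda=6r_0$. By (5) and (9),
$$f(c_0)-f(z)\le\max\{\delta,\,72\varepsilon r_0/K\}\le D_0+\delta.$$

Suppose that (12) holds for some $j<J$, and consider the corresponding run in line 5. All its points $v_k$ lie in $\mathbb B(c_j,r_{j+1})$, and each call of Step moves its argument by at most $\tau=\theta_jr_j/(2T_j)$. By convexity of the norm, the output satisfies
$$\|x-c_j\|\le r_{j+1}+T_j\tau=r_j/2.$$

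If $c_{j+1}=x$, then $\mathbb B(x,r_{j+1})\subset\mathbb B(c_j,r_j)$. On the smaller ball,
$$f(z)\ge f(c_j)-D_j-\delta\ge f(x)-D_j/2-\delta,$$
which proves (12) for $j+1$.

Otherwise $c_{j+1}=c_j$ and $d=f(c_j)-f(x)<D_j/2$. Take $z\in\mathbb B(c_j,r_{j+1})$ and put $e=f(x)-f(z)$. If $e>\delta$, then (6) with $\Lambda=r_j\ge2r_{j+1}$ gives
$$\frac e{\theta_jD_j/2}\le\max\left\{\frac{6r_j\sqrt{M/D_j}}{\gamma\theta_jT_j},\ \frac{16}{\gamma\theta_j^2\sqrt{T_j}}\right\}.$$
We have $r_j^2/D_j\le16\cdot2^{-j}r_0/\varepsilon$ and $\theta_jT_j\ge2^{-j/2}B/20$. By (9), the first entry is at most $480/\sqrt K<1$. By (10),
$$\gamma^2\theta_j^4T_j\ge\frac{\gamma^22^{-j}B}{20^4}\ge\frac{2K}{20^4}>256,$$
so the second entry is also less than one. In all cases $e\le\max\{\delta,\theta_jD_j/2\}$. Thus $f(c_j)-f(z)=d+e\le D_{j+1}+\delta$, and the induction is complete.

*The contradiction.* By (11), $r_J\ge r_{\min}/2=B\varepsilon/M$. The steps of line 6 therefore stay in $\mathbb B(c_J,r_J)$. By (8), (11), and (12), they decrease $f$ by at most
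$$D_J+\delta\le\frac{\varepsilon r_{\min}}8+\frac{\varepsilon r_{\min}}8.$$
But they decrease it by more than the quantity in (8). ∎

**Proof of Theorem 1.** Put $S=LR^2+\delta$. Since $\|\nabla f(\bar x)\|^2\le2L\delta$,
$$\Delta\le\delta+\sqrt{2L\delta}\,R+\frac{LR^2}2\le2S,\qquad G^2\le2L\Delta\le4LS.$$
For $\bar\varepsilon\ge G$, one iteration suffices. Let $\bar\varepsilon<G$ and put $X=LS/\bar\varepsilon^2>1/4$.

Call a maximal sequence of rounds with the same $(\varepsilon,M)$ an *epoch*. By Lemma 2, every epoch ends, and its last round has $B<2B_*$. Hence an epoch contains at most $44B_*$ iterations.

We always have $M\le2L$. Until a gradient of norm at most $\bar\varepsilon$ is found, we also have $\varepsilon>\bar\varepsilon/2$. The quantity $\omega=M/\varepsilon^2$ at least doubles from one epoch to the next, and during this period
$$2/\Delta\le\omega\le8L/\bar\varepsilon^2.$$
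There are therefore at most $\log_2(16X)$ such epochs. Moreover,
$$M\hat R/\varepsilon=\sqrt\omega\,(\sqrt M\,R+\sqrt\Delta)\le3\sqrt{\omega S},$$
so $B_*=O(\gamma^{-2}+\gamma^{-1}(\omega S)^{1/4}+\omega\delta)$. Summing the geometric progressions, we bound the number of iterations by
$$O\big(\gamma^{-2}\ln(16X)+\gamma^{-1}X^{1/4}+L\delta/\bar\varepsilon^2\big).$$
To obtain (3), use $\ln(16X)\le4\ln(2/\gamma)+4\gamma X^{1/4}$ and
$$\frac{X^{1/4}}\gamma\le\frac1\gamma\sqrt{\frac{LR}{\bar\varepsilon}}+\frac1\gamma\Big(\frac{L\delta}{\bar\varepsilon^2}\Big)^{1/4}\le\frac1\gamma\sqrt{\frac{LR}{\bar\varepsilon}}+\gamma^{-4/3}+\frac{L\delta}{\bar\varepsilon^2}.$$

Let $C_0$ be the constant thus obtained in (3), and let $N\ge3C_0\gamma^{-2}\ln(2/\gamma)$. For
$$\bar\varepsilon^2=(3C_0)^4\frac{L^2R^2}{\gamma^4N^4}+3C_0\frac{L\delta}N,$$
each term of (3) is at most $N/3$. This proves (4). ∎

**Remark.** The segment search need not be exact. As in [9], bisection suffices. Write $\phi(\beta)=f(x_k+\beta(v_k-x_k))$ and $\ell=\|v_k-x_k\|$. If $\phi(1)\le\phi(0)$, take $y_k=v_k$. Otherwise, starting from $[0,1]$, maintain an interval $[\alpha,\beta]$ with $\phi(\alpha)\le\min\{\phi(0),\phi(\beta)\}$. Its midpoint replaces $\beta$ if the value there is at least $\phi(\alpha)$, and replaces $\alpha$ otherwise.

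By the mean value theorem, $\phi'(\alpha)\ge-L\ell^2(\beta-\alpha)$. Hence the point corresponding to $\alpha$ is admissible once $\beta-\alpha\le\varepsilon\eta/(L\ell^2)$. The lengths of the steps made by Step in one run have squares summing to at most $2\Delta/M$, so $\ell\le2\rho\sqrt T+\sqrt{2T\Delta/M}$. Also $T\le B$, $\varepsilon/M\le\rho\le2B^3\varepsilon/M$, and $L/M\le L\Delta/\varepsilon^2$. Thus $L\ell^2/(\varepsilon\eta)=O(B^{9/2}L\Delta/\varepsilon^2)$.

Apart from the initial computation of $M_0$, accuracy $\bar\varepsilon$ is therefore reached with $O(\ln(2+N+L\Delta/\bar\varepsilon^2))$ first-order calls per iteration, where $N$ is the bound (3). For convex functions, the method of [4] avoids this logarithm.

**Proof of Theorem 2.** We may take $x^0=0$. It suffices to prove a lower bound for each of the two terms separately. We use the zero-chain scheme of [15]. In each case we construct a function on $\mathbb R^N$ with the property
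$$x_i=0\ \text{ for all }i>k\quad\Longrightarrow\quad\partial_if(x)=0\ \text{ for all }i>k+1,\tag{13}$$
whose gradient is large whenever $x_N=0$. For a span method, (13) forces the last coordinate of $y^0,\dots,y^{N-1}$ to vanish. Dummy variables raise the dimension to $n$.

For a deterministic first-order method, use $f(U^\top y)$, where $U$ is an $n\times N$ matrix with orthonormal columns. Column $k+1$ is chosen orthogonal to $y^0,\dots,y^k$ after $y^k$ has been queried. By (13), the answer at $y^k$ depends only on the first $k+1$ columns, so this choice is consistent. The last coordinate of each $U^\top y^k$ vanishes, and smoothness, (1), and (2) are preserved.

*The term $L\delta/N$.* Carmon et al. [15, Observation 3, Lemmas 2 and 3] construct a function $\bar f$ on $\mathbb R^N$ satisfying (13) and having the following properties: its gradient is $\ell_1$-Lipschitz for an absolute constant $\ell_1$; $\bar f(0)-\inf\bar f\le12N$; and $\|\nabla\bar f(x)\|>1$ whenever $x_N=0$.

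For $\delta>0$, take $f(x)=(L\lambda^2/\ell_1)\bar f(x/\lambda)$ with $12NL\lambda^2/\ell_1=\delta$. Then $\Delta\le\delta$, so (1) and (2) hold. If $x_N=0$, then $\|\nabla f(x)\|^2\ge L\delta/(12\ell_1N)$.

*The term $L^2R^2/(\gamma N)^4$.* We modify the smoothed maximum of coordinates used in convex lower bounds [16], letting the faces of its level sets move at different speeds.

Put $\sigma=\min\{3\gamma,1\}$ and $m=C_1\sigma^{-6}$, so that $N\ge m/\sigma^2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Define
$$\psi(0)=0,\qquad\psi'(\tau)=\sigma+(1-\sigma)\chi(\tau/m),\qquad a(t)=\big(\psi(t-i)\big)_{i=1}^N,\qquad b(t)=a'(t).$$
Then $\sigma\le b_i\le1$, and at most $5m$ coordinates of $b(t)$ differ from $\sigma$. For a sufficiently large absolute constant $C_1\ge1$, it follows that
$$\|b\|^2\le6\sigma^2N,\qquad|b_i'|\le\sigma^5,\qquad\|b'\|\le\sigma^3,\qquad\|b''\|\le\sigma^5.\tag{14}$$

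Consider
$$H(x,t)=\max\Big\{\langle u,a(t)-x\rangle-\tfrac12\|u\|^2:\ u\ge0,\ \langle u,b(t)\rangle=1\Big\}.$$
Every feasible $u$ satisfies $1\le\sum_iu_i\le1/\sigma$ and $1/\|b\|\le\|u\|\le1/\sigma$. The maximizer is unique. With a Lagrange multiplier $s$, it is given by
$$u=(a+sb-x)_+,\qquad\text{and}\qquad H=\tfrac12\|u\|^2-s.$$
In the variables $u_ib_i(t)$, the feasible set is a fixed simplex. By Danskin's theorem, $H$ is continuously differentiable, with
$$\nabla_xH=-u,\qquad\partial_tH=W:=1+s\langle u,b'\rangle.$$

At any zero of $H$ we have $s=\|u\|^2/2\le1/(2\sigma^2)$, so $1/2\le W\le3/2$ by (14). Also, $H(x,t)\to\pm\infty$ as $t\to\pm\infty$. Hence $H(x,\cdot)$ has exactly one zero $t(x)$. Below, $u,s,W,a,b$ are evaluated at $(x,t(x))$. The implicit function theorem gives
$$\nabla t(x)=\frac uW,\qquad\frac1{4\sigma\sqrt N}\le\|\nabla t(x)\|\le\frac2\sigma.\tag{15}$$
We establish three properties of this function.

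(a) *The gradient $\nabla t$ is $60$-Lipschitz.* It suffices to consider $h=\|x-\tilde x\|\le1$. Mark the quantities at $\tilde x$ by tildes and put $p=\|u-\tilde u\|$. Then
$$|t-\tilde t|\le2h/\sigma,\qquad|s-\tilde s|\le p/\sigma,\qquad\|b-\tilde b\|\le2\sigma^2h.$$
Since $\langle u,b\rangle=\langle\tilde u,\tilde b\rangle$, we get $|\langle u-\tilde u,b\rangle|=|\langle\tilde u,\tilde b-b\rangle|\le2\sigma h$. By Taylor's formula, $a-\tilde a=(t-\tilde t)b+\xi$ with $\|\xi\|\le2h$. The map $(\cdot)_+$ is firmly nonexpansive, so
$$p^2\le\big\langle u-\tilde u,\ (t-\tilde t+s-\tilde s)b+\xi+\tilde s(b-\tilde b)-(x-\tilde x)\big\rangle\le2h(2h+p)+4hp.$$
Thus $p\le7h$. Varying the three factors in $s\langle u,b'\rangle$ in turn and using (14), we obtain
$$|W-\tilde W|\le\sigma p+\tfrac12\sigma p+\sigma h\le11.5\,\sigma h.$$
Therefore $\|u/W-\tilde u/\tilde W\|\le2p+4|W-\tilde W|/\sigma\le60h$.

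(b) *If $t(z)>t(x)$, then $\langle\nabla t(x),z-x\rangle\ge\gamma\,(t(z)-t(x))$.* Keep the vector $u$ corresponding to $x$ fixed, and define
$$q(\tau)=\langle u,b(\tau)\rangle,\qquad\Phi(\tau)=\langle u,a(\tau)\rangle-\frac{\|u\|^2}{2q(\tau)}.$$
The equality $H(x,t(x))=0$ means that $\langle u,x\rangle=\Phi(t(x))$. The vector $u/q(t(z))$ is feasible in the definition of $H(z,t(z))=0$, so $\langle u,z\rangle\ge\Phi(t(z))$. Moreover, $q\ge\sigma$ and $|q'|\le\sigma^4q$ by (14). Hence
$$\Phi'=q+\frac{\|u\|^2q'}{2q^2}\ge q-\frac{\sigma^2}{2q}\ge\frac\sigma2.$$
If $\sigma=3\gamma$, the claim follows from $W\le3/2$. If $\sigma=1$, then $W=\Phi'=1$, and it follows as well.

(c) *The function $t$ satisfies (13), and $t(x)\le2N$ whenever $x_N=0$.* Suppose that $x_{j-1}=x_j=0$ and $u_j>0$. Then
$$a_j>-sb_j\ge-m,\qquad a_{j-1}\le u_{j-1}\le1/\sigma\le m.$$
The function $\psi$ is increasing and is the identity on $[-m,m]$. So both $t-j$ and $t-j+1$ lie in this interval. Consequently $b_{j-1}=b_j=1$ and $u_{j-1}=u_j+1>1$, contrary to $\langle u,b\rangle=1$. This proves (13). If $x_N=0$, then $\psi(t-N)\le u_N\le1/\sigma\le m$, so $t\le N+m\le2N$.

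Now put $f_0(x)=\varphi(t(x))$, where
$$\varphi'(\tau)=-\min\{1,(3-\tau/N)_+\}.$$
The function $\varphi$ is convex and nonincreasing, and it is constant on $[3N,\infty)$. By (a) and (15), $\nabla f_0$ is Lipschitz with constant $60+4/(\sigma^2N)\le64$.

If $f_0(z)<f_0(x)$, then $t(z)>t(x)$. By (b) and the convexity of $\varphi$,
$$\langle\nabla f_0(x),x-z\rangle\ge-\gamma\varphi'(t(x))\big(t(z)-t(x)\big)\ge\gamma\big(f_0(x)-f_0(z)\big).$$
Thus (1) holds with $\delta=0$, and hence with every $\delta$.

The point $x_*=a(3N)$ satisfies $H(x_*,3N)<0$, so $t(x_*)>3N$ and $x_*$ minimizes $f_0$. Its norm is at most $\sqrt N(3\sigma N+2m)\le5\sigma N^{3/2}$. By (c) and (15), $f_0$ satisfies (13), and $\|\nabla f_0(x)\|\ge1/(4\sigma\sqrt N)$ whenever $x_N=0$.

Finally, take
$$f(x)=\frac{L\lambda^2}{64}f_0(x/\lambda),\qquad\lambda=\frac R{5\sigma N^{3/2}}.$$
This function has an $L$-Lipschitz gradient and satisfies (1), (2), and (13). Whenever $x_N=0$,
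$$\|\nabla f(x)\|\ge\frac{LR}{1280\,\sigma^2N^2}\ge\frac{LR}{11520\,\gamma^2N^2}.$$
The theorem is proved. ∎
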